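\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amssymb,amsfonts}
\usepackage[shortlabels]{enumitem}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}

\headers{FEEDBACK STABILITY OF DLQR METHODS}{}
\title{FEEDBACK STABILITY OF DISCRETE LQR METHODS BASED ON RUNGE-KUTTA DISCRETIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete linear quadratic regulator (DLQR) method of [Z. Xie and T. Gang, arXiv:2112.15261] discretizes a linear quadratic problem by a Runge-Kutta (RK) method with positive weights and returns the node control in feedback form. We ask when this feedback stabilizes the continuous-time plant, however coarse the mesh. The plant is time-invariant and controllable, the running cost is positive definite, the terminal weight satisfies the Riccati inequality, and every step size with uniquely solvable stage equations is allowed. We prove that the feedback is always stabilizing if the algebraic stability matrix $(b_ia_{ij}+b_ja_{ji}-b_ib_j)$ is \emph{negative} semidefinite. For $s$-stage methods whose stability function has degree $s$, this condition is also necessary. Thus explicit Euler and Heun's method always give a stabilizing feedback, while the Radau IIA methods and the classical fourth order method do not. We also prove that a method with this property has order at most $2d+2$ when its RK matrix has $d$ nonzero eigenvalues, so that explicit methods have order at most two. The Lobatto IIIC$^*$ methods attain the bound for every $d$. The sufficient condition and the sharp order bound also hold on the infinite horizon.
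\end{abstract}

\section{Introduction}
In the direct approach to an optimal control problem (OCP), a Runge-Kutta (RK) method with one control per stage turns the problem into a finite-dimensional one. Hager \cite{Hager} showed that the optimality conditions of the latter are a partitioned RK discretization of the canonical equations. This partitioned method is symplectic, and its order is called the order in OCP \cite{BLV,SanzSerna}. On this basis, Xie and Gang \cite{XG} proposed the DLQR method for linear quadratic problems. It computes discrete value matrices $M_k$ by dynamic programming. Since the internal-stage controls may lose order, it returns the node controls $u_k=-R^{-1}B^TM_kx_k$ in their place.

The node control is a feedback law, and the first requirement on a feedback law is that it stabilize the plant. Dynamic programming does not ensure this. It concerns the discretized plant driven by the internal-stage controls, whereas the node feedback is a different law and acts on the continuous plant. Error estimates give stability only below a step size that depends on the problem. We therefore consider two tasks.

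\textbf{Task (1)}: Find the RK methods whose node feedback stabilizes the continuous plant without a smallness condition on the step size.

\textbf{Task (2)}: Find the highest order that such a method can have.

We call these methods \emph{feedback stable} (Definition \ref{def}). Throughout, the plant is time-invariant and controllable, the running cost is positive definite and the RK weights are positive. The terminal weight is assumed to satisfy the Riccati inequality, as is usual in receding horizon control. The answers involve the matrix
\begin{equation}\label{Omega}
\Omega=(\omega_{ij}),\qquad \omega_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j,
\end{equation}
of Burrage and Butcher \cite{BB} and Crouzeix \cite{Crouzeix}. For stiff differential equations one asks for algebraic stability, $\Omega\ge0$. Here the opposite sign is the useful one. Theorem \ref{main} shows that $\Omega\le0$ implies feedback stability, and that the converse holds when the degree of the stability function equals the number of stages. Theorem \ref{barrier} solves Task (2) with no such restriction: the highest order is $2d+2$, where $d$ is the number of nonzero eigenvalues of the RK matrix. Of the three explicit methods A, B and C in \cite{XG}, of orders two, three and four, only the first is feedback stable.

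Earlier work on large steps for Riccati equations concerns other properties. Dieci and Eirola \cite{DE1,DE2} studied the preservation of positivity and monotonicity, and obtained it at high order from Gauss methods applied to the Hamiltonian system. The DLQR recursion has these two properties for all positive weights, so they do not decide stability. That the Riccati inequality is propagated by the exact Riccati equation, and yields stabilizing frozen gains, is the ``fake Riccati'' technique of \cite{BGPK,PBG}. There the Riccati equation belongs to the plant that is being controlled. Gr\"une and Ne\v{s}i\'c \cite{GN} treat optimal controllers designed on an approximate model, and their conditions for stability require a sufficiently accurate model. For explicit Euler it is classical that a gain which stabilizes the discrete model also stabilizes the continuous one; compare \cite{FK}.

The closest result that we know is that of Bertram and Fa{\ss}bender \cite[Theorem 2]{BF}. They express the Lyapunov residual of an RK approximation of a Gramian through $\Omega$, and use the formula to select the methods with $\Omega=0$. Proposition \ref{balance} below extends their formula to the Riccati equation, where the state and the costate are integrated by different tableaux. For $\Omega=0$ it reduces to the known conservation of quadratic invariants \cite[Section IV.2]{HLW}. We are not aware of an earlier characterization or order barrier for the stability of the resulting feedback.

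\subsection{Overview and notations}
Section \ref{sec2} defines feedback stability and derives a balance law for the Riccati residual. Sections \ref{sec3} and \ref{sec4} treat Tasks (1) and (2). Section \ref{sec5} decides feedback stability for the classical Gauss, Radau and Lobatto families and gives two examples.

Inequalities between symmetric matrices refer to quadratic forms. A matrix is Hurwitz if all its eigenvalues have negative real part. We write $\one$ for a vector of ones and $\otimes$ for the Kronecker product. An $s$-stage RK method has real matrix $\Lambda=(a_{ij})$, abscissae $c=\Lambda\one$ and weights $b$, and \emph{we always assume $b_i>0$ and $\sum_i b_i=1$}. Its adjoint part has the same weights and the matrix $\bar\Lambda$ with entries $\bar a_{ij}=b_j-b_ja_{ji}/b_i$. Directly from the definitions,
\begin{equation}\label{adj}
\begin{gathered}
b_ia_{ij}+b_j\bar a_{ji}-b_ib_j=0,\qquad b_i\bar a_{ij}+b_j\bar a_{ji}-b_ib_j=-\omega_{ij},\\
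\Omega=\diag(b)(\Lambda-\bar\Lambda).
\end{gathered}
\end{equation}
We put $\varphi(z)=(I-z\Lambda)^{-1}\one$ and denote the stability function by $\rho(z)=1+zb^T\varphi(z)$. The method is \emph{nondegenerate} if $\rho$ has degree $s$, that is, if its numerator or denominator in lowest terms has degree $s$. This is the generic case, and it includes all explicit methods with $a_{21}a_{32}\cdots a_{s,s-1}\ne0$.

\section{The node feedback of the DLQR method and a balance law for the Riccati residual}\label{sec2}
By \emph{data} we mean real matrices $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$, $Q>0$ and $R>0$, of any dimensions, with $(A,B)$ controllable. Given data and a terminal weight $M\ge0$, the continuous problem is
\[
\min_u\int_0^{t_f}(x^TQx+u^TRu)\,dt+x(t_f)^TMx(t_f),\qquad \dot x=Ax+Bu.
\]
Set
\[
S=BR^{-1}B^T,\qquad \Ric(M)=Q+A^TM+MA-MSM,
\]
and let $P$ be the positive definite solution of $\Ric(P)=0$. The matrix $A_c=A-SP$ is Hurwitz, and for symmetric $D$,
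\begin{equation}\label{expand}
\Ric(P+D)=A_c^TD+DA_c-DSD.
\end{equation}
We call $M$ a \emph{supersolution} if $M\ge0$ and $\Ric(M)\le0$. The following properties are standard.

\begin{lemma}\label{super}
Let $M$ be a supersolution and $K=R^{-1}B^TM$. Then $A-\theta BK$ is Hurwitz for every $\theta\ge1/2$. The cost of the feedback $u=-Kx$ over $[0,\infty)$ is at most $x(0)^TMx(0)$. In particular, $P\le M$.
\end{lemma}
\begin{proof}
We have
\[
(A-\theta BK)^TM+M(A-\theta BK)=\Ric(M)-Q-(2\theta-1)K^TRK<0.
\]
Hence $M$ is nonsingular and Lyapunov's theorem applies. For the cost bound, take $\theta=1$ and integrate along the closed loop.
\end{proof}

One step of the RK discretization reads
\begin{equation}\label{step}
x_{ki}=x_k+h\sum_{j=1}^s a_{ij}f_j,\qquad x_{k+1}=x_k+h\sum_{i=1}^s b_if_i,\qquad f_i=Ax_{ki}+Bu_{ki}.
\end{equation}
The step size $h>0$ is \emph{admissible} if $I-h\Lambda\otimes A$ is invertible. This excludes finitely many values at most, and none for an explicit method. Stack the stage values and stage controls into vectors $X_k$ and $U_k$. For admissible $h$, \eqref{step} takes the form
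\[
X_k=Ex_k+FU_k,\qquad x_{k+1}=Gx_k+HU_k.
\]
The cost of the step is
\[
\ell(x_k,U_k)=h\sum_{i=1}^s b_i(x_{ki}^TQx_{ki}+u_{ki}^TRu_{ki}).
\]
This quadratic form is positive definite: if it vanishes, then all $x_{ki}$ and $u_{ki}$ vanish, and so does $x_k$ by \eqref{step}. Define the symmetric matrix $\Phi_h(M)$ by
\begin{equation}\label{Phi}
x^T\Phi_h(M)x=\min_U\left\{\ell(x,U)+(Gx+HU)^TM(Gx+HU)\right\}.
\end{equation}
The DLQR method of \cite{XG} computes
\[
M_N=M,\qquad M_k=\Phi_h(M_{k+1}),\qquad K_k=R^{-1}B^TM_k,
\]
and the node controls are $u_k=-K_kx_k$.

To let $N\to\infty$ we need controllability of $(G,H)$. Exact sampling with piecewise constant controls can destroy controllability at certain step sizes \cite{KHN}. With independent internal-stage controls this cannot happen.

\begin{proposition}\label{contr}
For all data and every admissible $h$, the pair $(G,H)$ is controllable. Consequently, $\Phi_h$ has a unique positive semidefinite fixed point $M_\infty$, and $M_0\to M_\infty$ as $N\to\infty$ for every $M\ge0$. The optimal step $x_{k+1}=Tx_k$ associated with $M_\infty$ has spectral radius less than one.
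\end{proposition}
\begin{proof}
Let $\psi(z)^T=b^T(I-z\Lambda)^{-1}$. Solving \eqref{step} gives $G=\rho(hA)$ and $H=h[\psi_1(hA)B,\dots,\psi_s(hA)B]$. The resolvent identity gives $\rho(z)-\rho(w)=(z-w)\psi(z)^T\varphi(w)$. Thus, for all but finitely many $w$,
\[
H(\varphi(w)\otimes I_m)=h\,(G-\rho(w)I)(hA-wI)^{-1}B.
\]
Let $q$ be a complex row vector with $qG=\mu q$ and $qH=0$. Since $\rho$ is not constant, $q(hA-wI)^{-1}B$ vanishes identically. Hence $qA^lB=0$ for all $l\ge0$, and $q=0$. By the Hautus test, $(G,H)$ is controllable.

A substitution $U\mapsto U+Lx$ removes the cross term of $\ell$ and preserves controllability and positive definiteness. The remaining statements are then the standard convergence theorem for the discrete Riccati equation \cite[Section 4.1]{Bertsekas}.
\end{proof}

\begin{definition}\label{def}
An RK method is \emph{feedback stable} if $A-BK_0$ is Hurwitz for all data, every admissible $h$, every $N\ge1$ and every terminal weight $M$ that is a supersolution. It is \emph{stationary feedback stable} if $A-SM_\infty$ is Hurwitz for all data and every admissible $h$.
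\end{definition}

The law $u(t)=-K_0x(t)$ is the receding horizon controller that applies the first node control at every instant. Since $N$ is arbitrary, the definition covers all the gains $K_k$. Some condition on $M$ is needed even without discretization, because $M=0$ and a short horizon give a gain close to zero.

Along an exact extremal the Hamiltonian is constant. We now compute its change over one discrete step. Fix $M_{k+1}\ge0$ and $x_k$, take the minimizer in \eqref{Phi}, and put $p_k=M_kx_k$ and $p_{k+1}=M_{k+1}x_{k+1}$. Then there are stage costates $p_{ki}$ such that
\begin{equation}\label{costate}
\begin{gathered}
p_{ki}=p_k+h\sum_{j=1}^s\bar a_{ij}g_j,\qquad p_{k+1}=p_k+h\sum_{i=1}^s b_ig_i,\\
g_i=-Qx_{ki}-A^Tp_{ki},\qquad f_i=Ax_{ki}-Sp_{ki}.
\end{gathered}
\end{equation}
This is the discrete adjoint system of \cite{Hager,XG}. Appendix \ref{appA} checks that it holds for every admissible $h$.

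\begin{proposition}[Balance law]\label{balance}
With this notation,
\begin{equation}\label{law}
x_k^T\Ric(M_k)x_k=x_{k+1}^T\Ric(M_{k+1})x_{k+1}+h^2\sum_{i,j=1}^s\omega_{ij}\left(f_i^TQf_j+g_i^TSg_j\right).
\end{equation}
\end{proposition}
\begin{proof}
Let $\mathcal H(x,p)=x^TQx+2p^TAx-p^TSp$, so that $\mathcal H(x,Mx)=x^T\Ric(M)x$. Write $\Delta$ for the increment from node $k$ to node $k+1$. Expand each of the three products, and eliminate $x_k$ and $p_k$ from the terms linear in $h$ by the stage equations. By \eqref{Omega} and \eqref{adj}, this gives
\begin{align*}
\Delta(x^TQx)&=2h\sum_ib_i\,x_{ki}^TQf_i-h^2\sum_{i,j}\omega_{ij}f_i^TQf_j,\\
\Delta(p^TAx)&=h\sum_ib_i\,(g_i^TAx_{ki}+p_{ki}^TAf_i),\\
\Delta(p^TSp)&=2h\sum_ib_i\,p_{ki}^TSg_i+h^2\sum_{i,j}\omega_{ij}g_i^TSg_j.
\end{align*}
In $\Delta\mathcal H$, the coefficient of $2hb_i$ is
\[
(Qx_{ki}+A^Tp_{ki})^Tf_i+g_i^T(Ax_{ki}-Sp_{ki})=-g_i^Tf_i+g_i^Tf_i=0.
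\]
The double sums that remain give \eqref{law}.
\end{proof}

The Hamiltonian is convex in $x$ and concave in $p$, and the adjoint part has the matrix $-\Omega$ in place of $\Omega$. These two changes of sign cancel, which is why the state and costate terms in \eqref{law} carry the same sign.

\section{Algebraic condition for feedback stability}\label{sec3}
We state the answer to Task (1) and discuss its consequences. The proof is given at the end of the section.

\begin{theorem}[Condition for feedback stability]\label{main}
For an $s$-stage RK method with positive weights, consider the following statements.
\begin{enumerate}[(i)]
\item $\Omega\le0$.
\item For all data and every admissible $h$, the map $\Phi_h$ takes supersolutions to supersolutions.
\item The method is feedback stable.
\end{enumerate}
Then \textup{(i)} implies \textup{(ii)}, and \textup{(ii)} implies \textup{(iii)}. Under \textup{(ii)}, $M_\infty$ is a supersolution and the method is also stationary feedback stable.

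If the method is nondegenerate, the three statements are equivalent. In that case, if $\Omega$ has a positive eigenvalue, then $A-BK_0$ has an eigenvalue with positive real part in an example with $m=1$, $n\le2s$ and $N\le2$.
\end{theorem}

\begin{remark}
Let $\Omega\le0$ and let $M$ be a supersolution. Then $K_k$ is the exact infinite horizon gain of the continuous plant for the state weight $Q-\Ric(M_k)\ge Q$. By Lemma \ref{super}, it tolerates any gain factor $\theta\ge1/2$, and the computed value $x^TM_kx$ bounds the true closed-loop cost from above. Since (ii) concerns a single step, all this remains true on nonuniform meshes.
\end{remark}

\begin{remark}\label{heun}
A method of order at least two has $\one^T\Omega\one=2b^Tc-1=0$. Then $\Omega\le0$ forces $\Omega\one=0$, which by \eqref{adj} is the condition $c_i=\bar c_i$ studied in \cite{XG}. For a two-stage explicit method of order two, $(\Omega\one)_1=\frac12-b_1$. The value $b_1=\frac12$ gives Heun's method (method A of \cite{XG}), for which $v^T\Omega v=-\frac14(v_1-v_2)^2$. Hence this is the only feedback stable method of that family.
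\end{remark}

\begin{remark}
The converse fails without some hypothesis on the tableau. Take $b_1=b_2=\frac12$, $a_{11}=a_{22}=1$ and $a_{12}=a_{21}=-1$. Then $\Omega$ has the eigenvalue $2$. However, the two stage values have mean $x_k$, so by convexity the minimum in \eqref{Phi} is attained at $u_{k1}=u_{k2}$. Thus $\Phi_h$ is the map of explicit Euler, for which $\Omega=-1$.
\end{remark}

\begin{remark}
The theorem has a local consequence for the nonlinear problems that \cite{XG} solves by the iterative LQR method. Let $\dot x=f(x,u)$ be smooth, with $f(0,0)=0$ and controllable linearization $(A,B)$, and keep the quadratic cost. Let $h$ be admissible and $M$ a supersolution for the linearization. By the implicit function theorem, the discrete problem has a smooth branch of local minimizers through the origin, with value $V(x)=x^TM_0x+O(\|x\|^3)$. The first node control solves $\frac12D_u^Tf(x,u)V'(x)+Ru=0$, so $u=-K_0x+O(\|x\|^2)$. If $\Omega\le0$, this feedback makes the origin locally exponentially stable. The neighbourhood may depend on $h$ and $N$.
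\end{remark}

The adjoint part is itself an RK method with positive weights. Using it for the discretization gives a bound from the other side.

\begin{corollary}\label{enclosure}
Let $\Omega\le0$, and let $h$ be admissible for the method and for its adjoint part. If $\bar M_\infty$ is the fixed point belonging to the adjoint part, then
\[
\bar M_\infty\le P\le M_\infty .
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem \ref{main} and Lemma \ref{super}. For the adjoint part, \eqref{law} holds with $-\Omega\ge0$. Starting from $M=P$, all its iterates satisfy $\Ric\ge0$, and so does their limit. By \eqref{expand}, $D=\bar M_\infty-P$ satisfies $A_c^TD+DA_c\ge0$. Since $A_c$ is Hurwitz, $D\le0$.
\end{proof}

We turn to the proof of Theorem \ref{main}. A violation of the Riccati inequality does not by itself make the closed loop unstable, so necessity does not follow from \eqref{law}. We use instead a limit in which the DLQR method becomes minimum energy steering to the origin, as in Kleinman's stabilization method \cite{Kleinman}. The plant is built from the tableau so that this limit is known explicitly.

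Let $h=1$, and regard $N$ steps as one step with $\nu=sN$ stages. The weight vector $\hat b$ consists of $N$ copies of $b$. The matrix $\hat\Lambda$ has diagonal blocks $\Lambda$, blocks $\one b^T$ below the diagonal, and zero blocks above it. Put
\[
W=\diag(\hat b),\qquad \Gamma=\one\hat b^T-\hat\Lambda,\qquad
\Sigma=\{z\in\mathbb{C}:\det(I-z\Lambda)\det(I+z\Gamma)=0\}.
\]
The set $\Sigma$ is finite. The matrix $\Gamma$ is block upper triangular with diagonal blocks $\Gamma_1=\one b^T-\Lambda$.

\begin{lemma}\label{steer}
Suppose that $A\in\mathbb{R}^{\nu\times\nu}$ has no eigenvalue in $\Sigma$, and that $B\in\mathbb{R}^\nu$ satisfies
\begin{equation}\label{plant}
I+A\Gamma=B\hat b^T.
\end{equation}
Then $(A,B)$ is controllable and $h=1$ is admissible. With $R=1$, there are $Q>0$ and supersolutions $M$ for which $M_0$ is arbitrarily close to $W$. In particular, if $A-BB^TW$ has an eigenvalue with positive real part, the method is not feedback stable.
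\end{lemma}
\begin{proof}
The assumption on the spectrum makes $I-\Lambda\otimes A$, $I+\Gamma\otimes A$ and $I+\Gamma^T\otimes A$ invertible. If a row vector $q$ satisfies $qA=\lambda q$ and $qB=0$, then \eqref{plant} gives $q(I+\lambda\Gamma)=0$, so $q=0$. Hence $(A,B)$ is controllable.

Let $U\in\mathbb{R}^\nu$ collect all the stage controls. Let the columns of $X$ and $Y$ be the stage values and the stage derivatives. The discrete dynamics are
\[
Y=AX+BU^T,\qquad X=x_0\one^T+Y\hat\Lambda^T,\qquad x_N=x_0+Y\hat b.
\]
Therefore the trajectories with $x_N=0$ are exactly those given by
\[
Y+AY\Gamma^T=BU^T,\qquad X=-Y\Gamma^T,\qquad x_0=-Y\hat b,
\]
and there is one for each $U$.

We claim that $Y\hat b=U$. Let $Y(t)$ and $Z(t)$ solve $Y+tAY\Gamma^T=BU^T$ and $Z+tAZ\Gamma=B\hat b^T$. For small $t$,
\[
Y(t)\hat b=\sum_{l\ge0}(-tA)^lB\,\bigl(\hat b^T\Gamma^lU\bigr)=Z(t)U.
\]
Both sides are rational in $t$ and regular at $t=1$, and $Z(1)=I$ by \eqref{plant}. This proves the claim. Thus $x_N=0$ if and only if $U=-x_0$. By linearity, every trajectory satisfies $x_N=C(U+x_0)$ with a fixed invertible matrix $C$.

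Now take $Q=\varepsilon I$. For $\gamma\ge\varepsilon$, let $M=P_\gamma$ be the positive definite solution of the algebraic Riccati equation with state weight $\gamma I$. It is a supersolution, since $\Ric(P_\gamma)=(\varepsilon-\gamma)I$. Testing that equation with a unit eigenvector shows that every eigenvalue $\lambda$ of $P_\gamma$ satisfies $\gamma\le\lambda^2\|S\|+2\lambda\|A\|$. So the smallest eigenvalue tends to infinity with $\gamma$. We have
\[
x_0^TM_0x_0=\min_U\left\{U^TWU+\varepsilon J(x_0,U)+(U+x_0)^TC^TP_\gamma C(U+x_0)\right\},
\]
where $J$ is a fixed nonnegative quadratic form. The choice $U=-x_0$ bounds the minimum by $x_0^TWx_0+O(\varepsilon)$. Hence the minimizers tend to $-x_0$ as $\gamma\to\infty$ and $\varepsilon\to0$, and $M_0\to W$. The last assertion follows from the continuity of eigenvalues.
\end{proof}

To meet the assumption on the spectrum, we use the following fact.
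\begin{equation}\label{generic}
\begin{minipage}{0.85\linewidth}
If $(\eta^T,A_0)$ is observable, then $A_0+a\eta^T$ has no eigenvalue in $\Sigma$ for a dense set of real vectors $a$.
\end{minipage}
\end{equation}
Indeed, for each $z\in\Sigma$ the function $\det(zI-A_0-a\eta^T)$ is affine in $a$, and by pole placement it is not identically zero. Note also that $(\hat b^T,\Gamma)$ is observable if and only if $(\hat b^T,\hat\Lambda)$ is, because $\Gamma y=-\hat\Lambda y$ whenever $\hat b^Ty=0$.

\begin{lemma}\label{singular}
If $(b^T,\Lambda)$ is observable and $\Gamma_1$ is singular, then the method is not feedback stable. There is an example with $m=1$, $n=s$ and $N=1$ in which $A-BK_0$ has an eigenvalue with positive real part.
\end{lemma}
\begin{proof}
Take $N=1$, so that $\Gamma=\Gamma_1$. By observability, no eigenvector of $\Gamma$ is annihilated by $b^T$. Hence $\ker\Gamma$ is spanned by a single vector $B$ with $b^TB=1$. Choose $\eta\ne0$ with $\eta^T\Gamma=0$. Since $Bb^T-I$ vanishes on $\ker\Gamma$, there is a matrix $A_0$ with $A_0\Gamma=Bb^T-I$. Every $A=A_0+a\eta^T$ then satisfies \eqref{plant}.

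The pair $(\eta^T,A_0)$ is observable. To see this, suppose $A_0v=\lambda v$ and $\eta^Tv=0$. Then $v=\Gamma y$, and after adding a multiple of $B$ to $y$ we have $b^Ty=0$. It follows that $\lambda\Gamma y=A_0\Gamma y=-y$. If $y\ne0$, then $y$ is an eigenvector of $\Gamma$ annihilated by $b^T$, which is impossible. So $v=0$.

The trace of $A-BB^TW$ equals a constant plus $\eta^Ta$, so it is positive on an open half-space. By \eqref{generic}, this half-space contains a vector $a$ to which Lemma \ref{steer} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\Omega\le0$, then $\Omega\otimes Q\le0$ and $\Omega\otimes S\le0$, so the sum in \eqref{law} is nonpositive. Since $x_k$ is arbitrary and $M_k\ge0$, (ii) follows. Induction and Lemma \ref{super} show that (ii) implies (iii). Under (ii), $M_\infty=\lim_N\Phi_h^N(P)$ is a limit of supersolutions. It is therefore a supersolution, and Lemma \ref{super} applies to it.

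For the converse, let the method be nondegenerate and let $v^T\Omega v>0$. The rational function
\[
\rho(1/\zeta)^N=1+\hat b^T(\zeta I-\hat\Lambda)^{-1}\one
\]
has degree $sN$. This realization is therefore minimal, and $(\hat b^T,\hat\Lambda)$ is observable for every $N$. If $\Gamma_1$ is singular, Lemma \ref{singular} completes the proof.

Otherwise take $N=2$, so that $\det\Gamma=(\det\Gamma_1)^2>0$. For any $B\in\mathbb{R}^{2s}$, equation \eqref{plant} is solved by
\[
A=-\Gamma^{-1}+B\,\hat b^T\Gamma^{-1}.
\]
Let $\chi$ be the monic characteristic polynomial of $A-BB^TW$, and put $t=\hat b^TB$. We have $W\Gamma=\hat b\hat b^T-W\hat\Lambda$ and $W\hat\Lambda+\hat\Lambda^TW-\hat b\hat b^T=\diag(\Omega,\Omega)$. Hence
\begin{align*}
\chi(0)\det\Gamma&=\det\bigl(I+B(B^TW\Gamma-\hat b^T)\bigr)=1-t+B^TW\Gamma B\\
&=1-t+\tfrac12t^2-\tfrac12B^T\diag(\Omega,\Omega)B.
\end{align*}
For $B^T=\tau(v^T,-v^T)$ we have $t=0$, and the right side equals $1-\tau^2v^T\Omega v$. This is negative for large $\tau$. Thus $\chi(0)<0$ on a nonempty open set of vectors $B$, and for each of them $\chi$ has a positive root. The pair $(\hat b^T\Gamma^{-1},-\Gamma^{-1})$ is observable. By \eqref{generic}, the open set contains a vector $B$ for which $A$ has no eigenvalue in $\Sigma$. Lemma \ref{steer} now gives the required example.
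\end{proof}

\section{Order barrier and the methods that attain it}\label{sec4}
Let $d$ be the degree of $\det(I-z\Lambda)$, that is, the number of nonzero eigenvalues of $\Lambda$ counted with multiplicity. It is zero for explicit methods, and it is the number of implicit stages for diagonally implicit methods.

The $s$-stage Lobatto IIIC$^*$ method ($s\ge2$), due to Butcher \cite{Butcher}, has the Lobatto nodes and weights. Its matrix is determined by $a_{is}=0$ and
\begin{equation}\label{Cq}
\Lambda c^{l-1}=c^l/l,\qquad l=1,\dots,s-1,
\end{equation}
with powers taken componentwise. For $s=2$ it is Heun's method. Its adjoint part is the Lobatto IIIC method, which also satisfies \eqref{Cq}, and the partitioned pair has order $2s-2$ \cite{Jay}.

\begin{theorem}[Sharp order barrier]\label{barrier}
\begin{enumerate}[(a)]
\item Let an RK method with positive weights have order $r$, classically or in OCP. If it is feedback stable or stationary feedback stable, then $r\le2d+2$. In particular, $r\le2$ for explicit methods with any number of stages.
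\item For every $s\ge2$, the Lobatto IIIC$^*$ method has $d=s-2$ and order $2d+2$ in OCP, and it is both feedback stable and stationary feedback stable. Moreover, for fixed data it satisfies $M_\infty-P=O(h^{2d+3})$ as $h\to0$.
\end{enumerate}
\end{theorem}

The obstruction in (a) is numerical damping. If the discretization damps an unstable mode, the optimizer has little reason to control that mode.

\begin{lemma}\label{damp}
If $|\rho(z)|<1$ for some $z$ with $\operatorname{Re}z>0$, then the method is neither feedback stable nor stationary feedback stable.
\end{lemma}
\begin{proof}
Moving $z=\alpha+i\beta$ slightly, we may assume $\det(I-z\Lambda)\ne0$. Take $h=1$ and
\[
A=\begin{bmatrix}\alpha&-\beta\\ \beta&\alpha\end{bmatrix},\qquad B=R=I_2,\qquad Q=\varepsilon I_2.
\]
Then $G=\rho(A)$ has spectral radius less than one. Comparison with the zero control gives $0\le M_\infty\le\varepsilon\kappa I$, with $\kappa$ independent of $\varepsilon$. For small $\varepsilon$, the trace of $A-SM_\infty$ is positive. By Proposition \ref{contr}, so is the trace of $A-BK_0$ for $M=P$ and large $N$.
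\end{proof}

\begin{remark}
For methods B and C of \cite{XG}, $|\rho(iy)|^2$ equals $1-y^4/12+y^6/36$ and $1-y^6/72+y^8/576$, respectively. Hence $z$ in Lemma \ref{damp} can be chosen arbitrarily close to zero. For these two methods, no restriction $h\|A\|\le\mathrm{const}$ ensures a stabilizing feedback for all data.
\end{remark}

We also need a result of Wanner, Hairer and N{\o}rsett \cite{WHN}, obtained with order stars; see also \cite[Section IV.4]{HW}. \emph{If a rational function $\sigma$ with at most $k$ zeros satisfies $\sigma(z)=e^z+O(z^{r+1})$ and $|\sigma(z)|\le1$ for $\operatorname{Re}z\le0$, then $r\le2k+2$.}

\begin{proof}[Proof of Theorem \ref{barrier}]
(a) Order $r$ in either sense gives $\rho(z)=e^z+O(z^{r+1})$. By Lemma \ref{damp}, $|\rho|\ge1$ in the open right half-plane. Hence $\sigma(z)=1/\rho(-z)$ is bounded by one in the closed left half-plane, and it approximates $e^z$ to order $r$. Its zeros come from the poles of $\rho$, so there are at most $d$ of them. The quoted result gives $r\le2d+2$.

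(b) Since $c_1=0$, the defining conditions force the first row of $\Lambda$ to vanish. Its last column vanishes too, so $d\le s-2$. Both $\Lambda$ and $\bar\Lambda$ satisfy \eqref{Cq}, and therefore \eqref{adj} gives
\begin{equation}\label{kernel}
\Omega c^l=0,\qquad l=0,\dots,s-2.
\end{equation}
The nodes are distinct, so the symmetric matrix $\Omega$ has rank at most one. As $\omega_{11}=-b_1^2<0$, we conclude that $\Omega\le0$. Theorem \ref{main} gives both kinds of stability. The order in OCP is $2s-2$, and (a) then shows that $d=s-2$.

It remains to estimate $M_\infty-P$. With $\bar f=\sum_ib_if_i$, \eqref{Phi} can be written as
\[
x^T\frac{\Phi_h(M)-M}{h}\,x=\min_U\Bigl\{\sum_ib_i(x_{ki}^TQx_{ki}+u_{ki}^TRu_{ki})+2x^TM\bar f+h\bar f^TM\bar f\Bigr\}.
\]
The quadratic form in braces is analytic in $(h,M)$ near $(0,P)$, and it is positive definite in $U$ there. At $h=0$ its minimum is $x^T\Ric(M)x$, attained at $u_{ki}=-R^{-1}B^TMx$. By \eqref{expand}, the derivative of $\Ric$ at $P$ is the invertible map $\mathcal L:D\mapsto A_c^TD+DA_c$. The implicit function theorem gives an analytic branch of fixed points through $P$. By uniqueness, it equals $M_\infty$ for small $h>0$. Along this branch, $T=I+hA_c+O(h^2)$.

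Expand the stage equations in \eqref{step} and \eqref{costate} in powers of $h$, with $(x_k,p_k)$ fixed. By induction on $l$ and \eqref{Cq}, the coefficient of $h^l$ in $(f_i,g_i)$ is $c_i^l$ times a vector independent of $i$, for $l\le s-2$. These terms are annihilated by $\Omega$ because of \eqref{kernel}. The last term of \eqref{law} is therefore $O(h^{2+2(s-1)})\|x_k\|^2$. For $Z=\Ric(M_\infty)$ this means
\[
h^{-1}(Z-T^TZT)=O(h^{2s-1}).
\]
The linear map of $Z$ on the left converges to $-\mathcal L$ as $h\to0$, so $Z=O(h^{2s-1})$. Since $\Ric$ is a local diffeomorphism at $P$, we obtain $M_\infty-P=O(h^{2s-1})$.
\end{proof}

\section{Feedback stability of the classical RK families}\label{sec5}
We use the definitions and standard properties of the Gauss, Radau and Lobatto methods in \cite[Sections IV.5 and IV.12]{HW}. Butcher's Radau I and II methods \cite{Butcher} are the adjoint parts of Radau IA and IIA. The Lobatto IIIA and IIIB methods are degenerate, so they need separate arguments.

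\begin{table}[ht]\centering
\caption{Feedback stability of classical RK methods with positive weights}\label{table}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Method & Feedback stable & Stationary case\\ \hline
Explicit Euler, Heun & yes & yes\\
Explicit methods of order $\ge3$ & no & no\\
Gauss, Radau I, Radau II, Lobatto IIIC$^*$ & yes & yes\\
Radau IA, Radau IIA, Lobatto IIIC & no & no\\
Implicit trapezoidal (Lobatto IIIA, $s=2$) & no & yes\\
Lobatto IIIA ($s\ge3$), Lobatto IIIB & no & not decided\\ \hline
\end{tabular}
\end{table}

\begin{proposition}\label{families}
Every entry ``yes'' or ``no'' in Table \ref{table} holds for each member of the family concerned.
\end{proposition}
\begin{proof}
Explicit Euler has $\Omega=-1$, and the Gauss methods have $\Omega=0$. Radau IA and IIA are algebraically stable, so their adjoint parts have $\Omega\le0$ by \eqref{adj}. With Theorems \ref{main} and \ref{barrier}, this proves the first three rows. The methods of the fourth row have $\rho(\infty)=0$, so Lemma \ref{damp} applies. The last two rows are proved in Appendix \ref{appB}.
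\end{proof}

\subsection{Examples: single and double integrator}
Both examples can be computed in closed form.

\begin{example}
Let $\dot x=u$ and $Q=R=1$, so that $P=1$. For Heun's method, with $\gamma=1+h^2/2$, equations \eqref{step} and \eqref{costate} reduce to
\[
x_{k+1}=\gamma x_k-hp_k,\qquad p_{k+1}=-hx_k+(2-1/\gamma)p_k.
\]
Invariance of the line $p=M_\infty x$ gives
\[
M_\infty-\frac1{M_\infty}=\frac{h^3}{4+2h^2}.
\]
Exchanging $x$ and $p$ shows that the adjoint part has $\bar M_\infty=1/M_\infty$. Thus $\bar M_\infty<P<M_\infty$ for all $h>0$, in agreement with Corollary \ref{enclosure}. Also $M_\infty=1+h^3/8+O(h^5)$, so the exponent in Theorem \ref{barrier}(b) is exact for $d=0$.
\end{example}

\begin{example}
Take $R=1$ and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad
Q=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\quad M=P=\begin{bmatrix}3&1\\1&2\end{bmatrix}.
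\]
The exact gain is $[1\ \ 2]$ for every horizon. A gain is stabilizing if and only if both its entries are positive. One step with $h=6$ gives
\[
K_0=\tfrac1{43}\,[-11\ \ \ 626]\quad\text{(trapezoidal)},\qquad
K_0=\tfrac1{2497}\,[54661\ \ \ 341306]\quad\text{(Heun)}.
\]
Neither gain is accurate at this step size. The A-stable implicit method gives an unstable closed loop, and the explicit method of the same order gives a stable one.
\end{example}

\section{Conclusion}
For controllable time-invariant plants with positive definite running cost, and for RK methods with positive weights, the condition $\Omega\le0$ makes the DLQR recursion preserve the continuous Riccati inequality. If the terminal weight satisfies that inequality, the node feedback is then stabilizing at every admissible step size, and the discrete value bounds its true cost. For nondegenerate methods the condition is also necessary for feedback stability. The highest possible order is $2d+2$. It is attained by Heun's method among explicit methods and by the Lobatto IIIC$^*$ methods in general.

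We have not characterized feedback stability among all degenerate tableaux. For stationary feedback stability we have a sufficient condition and the sharp order barrier, but no characterization. The trapezoidal rule shows that the two notions differ.

\appendix
\section{The discrete adjoint system for admissible step sizes}\label{appA}
We follow the calculation in \cite{Hager,XG}. The minimization in \eqref{Phi} is a strictly convex quadratic problem in $(X_k,U_k)$ with the stage equations as linear constraints. Their Jacobian with respect to $X_k$ is invertible when $h$ is admissible. So the minimizer and the multipliers $\lambda_i$ are unique and linear in $x_k$. With $f_i$ and $x_{k+1}$ as in \eqref{step}, the Lagrangian is
\[
\frac h2\sum_ib_i(x_{ki}^TQx_{ki}+u_{ki}^TRu_{ki})+\frac12x_{k+1}^TM_{k+1}x_{k+1}
+\sum_i\lambda_i^T\Bigl(x_k+h\sum_ja_{ij}f_j-x_{ki}\Bigr).
\]
Put $p_{ki}=p_{k+1}+\sum_ja_{ji}\lambda_j/b_i$. Stationarity in $u_{ki}$ gives $Ru_{ki}+B^Tp_{ki}=0$, and hence $f_i=Ax_{ki}-Sp_{ki}$. Stationarity in $x_{ki}$ gives $\lambda_i=-hb_ig_i$. The gradient of the optimal value $\frac12x_k^TM_kx_k$ equals the partial derivative of the Lagrangian with respect to $x_k$, so $p_k=p_{k+1}+\sum_i\lambda_i$. Eliminating the $\lambda_i$ yields \eqref{costate}.

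\section{Proof of Proposition \ref{families} for the Lobatto IIIA and IIIB methods}\label{appB}
In this appendix, $c_1,\dots,c_s$ denote the Lobatto nodes.

\textbf{Lobatto IIIB.} Here $a_{i1}=b_1$ for all $i$, so the first column of $\Gamma_1$ vanishes. The method satisfies $\sum_ib_ic_i^{l-1}a_{ij}=b_j(1-c_j^l)/l$ for $l\le s$. By induction, $b^T\Lambda^l$ has the entries $b_j(1-c_j)^l/l!$ for $l=0,\dots,s-1$. These rows are linearly independent because the nodes are distinct. Thus $(b^T,\Lambda)$ is observable, and Lemma \ref{singular} applies.

\textbf{Lobatto IIIA.} Here $x_{k1}=x_k$ and $x_{ks}=x_{k+1}$. The first row of $\Lambda$ is zero, and its trailing $(s-1)\times(s-1)$ block is invertible. Indeed, a null vector of that block defines a polynomial $q$ of degree less than $s$ with $q(0)=0$ and $\int_0^{c_i}q=0$ for all $i$. The primitive of $q$ then has $s+1$ zeros counted with multiplicity, so $q=0$. Hence zero is a simple eigenvalue of $\Lambda$, and $(I-z\Lambda)^{-1}$ has a finite limit as $z\to\infty$. Since $\varphi_1\equiv1$, the number $\kappa=\sum_ib_i\varphi_i(\infty)^2$ is positive.

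Take $N=1$, $Q=I_2$, $R=1$ and
\[
A=\begin{bmatrix}1&1\\-3&-2\end{bmatrix},\qquad B=\sqrt{\frac2{\kappa h}}\begin{bmatrix}0\\1\end{bmatrix}.
\]
The pair is controllable and $A$ is Hurwitz. Let $M>0$ solve $A^TM+MA+Q=0$. It does not depend on $h$, and $\Ric(M)=-MSM\le0$. Large $h$ are admissible, and as $h\to\infty$,
\[
E\to\varphi(\infty)\otimes I_2,\qquad F=\bigl((I-h\Lambda\otimes A)^{-1}-I\bigr)(I\otimes A^{-1}B)\to0.
\]
The matrices $G$ and $H$ are the last block rows of $E$ and $F$, so they stay bounded. The quadratic form minimized in \eqref{Phi}, divided by $h$, therefore converges to $\kappa\|x\|^2+\sum_ib_iu_{ki}^2$. It follows that $M_0/h\to\kappa I_2$ and
\[
A-BK_0\to\begin{bmatrix}1&1\\-3&-4\end{bmatrix}.
\]
The limit has determinant $-1$. Thus $A-BK_0$ has a positive eigenvalue for large $h$.

\textbf{The trapezoidal rule on the infinite horizon.} Consider an optimal step for $M_\infty$. Put $\bar x=(x_k+x_{k+1})/2$ and $\bar u=(u_{k1}+u_{k2})/2$, so that $x_{k+1}-x_k=h(A\bar x+B\bar u)$. The fixed point equation and convexity give
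\begin{align*}
0&=\ell(x_k,U_k)+x_{k+1}^TM_\infty x_{k+1}-x_k^TM_\infty x_k\\
&\ge h\bigl(\bar x^TQ\bar x+\bar u^TR\bar u+2\bar x^TM_\infty(A\bar x+B\bar u)\bigr)\ \ge\ h\,\bar x^T\Ric(M_\infty)\bar x.
\end{align*}
Here $\bar x=\frac12(I+T)x_k$, and $I+T$ is invertible by Proposition \ref{contr}. So $\bar x$ is arbitrary, and $M_\infty$ is a supersolution. Lemma \ref{super} completes the proof.

\end{document}
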